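\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\mcf}{Mis\`ere Connect Four\xspace}
\newcommand{\mck}{Mis\`ere Connect $k$\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\mck has a Short Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \mck, two players drop pieces into a grid of width $w$ and height $h$, and whoever first lines up $k\geq2$ of their own pieces loses. Steele and Larremore found the outcome on every finite board. This paper gives a short, self-contained proof of their classification from three ingredients: a reduction to the bottom row, a tiling by dominoes, and a pigeonhole count known from mathematical competitions. The count replaces the longest part of the original proof, the classification of moves for $k=2$. We also prove their claim that infinite boards are draws, apart from two games in which it is false: the second player wins when $k=2$, the height is infinite, and the width is $2$ or $4$. All strategies are explicit.
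\end{abstract}

\section{Introduction}

Knowing who wins a game is not the same as being able to check why. The solutions of Connect Four~\cite{allis} and Checkers~\cite{schaeffer}, for instance, both rest on computer search. The \emph{mis\`ere} form of Connect Four, in which connecting four loses, is more accessible. Steele and Larremore~\cite{sl} proved by hand that the second player wins on the standard board, and went on to treat \mck for every width $w$ and height $h$.

Their argument for the standard board is brief, but the full classification takes much more work. Even and odd heights are handled separately. A single row with $k\geq3$ is settled by a pairing argument in four cases, which they credit to a reviewer. The longest part is $k=2$, where they introduce templates for drawn positions, keep a tally of remaining moves, sort moves into four types by their effect on the tally, and finally argue that the tally survives on taller boards.

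The one-row game with $k=2$ has an earlier history. Apart from the rule that a full board is a draw, it is the game of Col~\cite{conway} on a path, which Uiterwijk~\cite{uiterwijk} analyzed using combinatorial game theory. With the draw rule included, it is Problem C4 of the 2015 International Mathematical Olympiad shortlist~\cite{imo}. That problem is solved by taking an end of the row and applying the pigeonhole principle.\footnote{We cite the shortlist problem and its solution from memory, and also recall the same count from a Tournament of Towns problem without the draw rule. Everything we need is proved below.}

This paper shows that the competition argument supplies just what is needed for $k=2$ at every finite height, and that the whole classification then has a short proof.

\begin{theorem}\label{thm-main}
For every $k\geq2$ and all $w,h\in\{1,2,\dots\}\cup\{\infty\}$, the outcome of \mck under perfect play is the one given in Table~\ref{table-summary}.
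\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{board} & $k=2$ & $k\geq3$\\
\hline
finite, $w\geq k$, $h\geq2$ & P2 & P1 if $wh$ is odd, else P2\\
finite, $w\geq k$, $h=1$ & Draw if $w\in\{2,4,6\}$, else P2 & Draw\\
finite, $w<k$ & Draw & Draw\\
$w=\infty$ & Draw & Draw\\
$w$ finite, $h=\infty$ & P2 if $w\in\{2,4\}$, else Draw & Draw\\
\hline
\end{tabular}
\caption{Who wins \mck. P1 and P2 are the first and second players.}
\label{table-summary}
\end{table}

This is the full classification of~\cite{sl} with one correction: the two P2 wins in the last line are listed there as draws.

The basic ideas are borrowed. Playing on top of the opponent is the take-even strategy of~\cite{sl}, a relative of Allis's Claimeven rule~\cite{allis}, and setting aside the bottom row is their delayed take-even strategy. Pairing strategies go back at least to Hales and Jewett~\cite{hj}, and our pairing of a single row is the one in~\cite{sl}. Lemma~\ref{lem-count} and its use in Theorem~\ref{thm-two} follow the competition solution. Our contributions are a single reduction that covers every $k$ and needs no tally, a pairing lemma for the whole board that settles one-row and narrow games together, and the corrected treatment of infinite height.

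\section{Rules and Notation}

Columns are numbered from the left and rows from the bottom, starting at $1$. Players P1 and P2 take turns, P1 first, putting a piece in the lowest empty space of a column of their choice. A \emph{line} is a set of $k$ consecutive spaces running horizontally, vertically, or diagonally. The first player to own a whole line loses. Play is drawn if the board fills, or the game goes on forever, without this happening.

A move is \emph{safe} if it does not complete a line for the player who makes it. To prove that a game is a draw, we give each player a strategy that makes only safe moves.

For the one-row game we need a slightly stronger notion. A player has the \emph{last word} on a row if they have a strategy that makes only safe moves and has a reply to every safe move of the opponent. In particular, the opponent never safely fills the last space of the row.

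\section{Solving the game}

The proof has four parts. We first reduce boards of height $h\geq2$ to the question of who has the last word on a row. We then answer that question, and solve the one-row game, for $k\geq3$ and for $k=2$. Narrow and infinite boards come last. Until then, all boards are finite.

\subsection{Mis\`ere Connect $k\leq w$ on a board with height $h\geq2$}

Group the rows in adjacent pairs, working down from the top, so that each pair consists of an \emph{upper} row and a \emph{lower} row. If $h$ is odd, the bottom row is left over, and we call it the \emph{base}. The winner's plan is to leave every lower row to the opponent.

\begin{theorem}\label{thm-reduction}
Let $w\geq k\geq2$ and $h\geq2$ be finite. If $h$ is even, P2 wins. If $h$ is odd, a player who has the last word on a row of width $w$ wins.
\end{theorem}

\begin{proof}
Call the claimed winner $W$ and the opponent $L$. Player $W$ answers each move in a lower row by playing on top of it. If there is a base, $W$ plays it as a separate game using the last-word strategy, making the opening move there if $W$ is P1. By induction, whenever $L$ is to move, every piece in a lower row belongs to $L$ and is covered by a piece of $W$. So $L$ can play only in a lower row or the base, and $W$ has an answer to every safe move.

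Any two adjacent rows include a lower row, so a line owned by $W$ would have to be horizontal. The last-word strategy prevents such a line in the base. In an upper row, it would lie on top of a line that $L$ had already completed. Hence $W$ never loses. The board cannot fill without $L$ owning all of row $h-1$, which contains a line because $w\geq k$. Hence $L$ loses.
\end{proof}

In particular, P2 wins \mcf on the standard board, where $h=6$ and $w=7$.

\subsection{\mck with $k\geq3$}

Tile each pair of rows with vertical dominoes. If there is a base, tile it from the left with horizontal dominoes, ending with a one-space tile if $w$ is odd. For $w=5$ and $h=3$, the tiles are
\[
\begin{array}{ccccc@{\qquad}l}
a&b&c&d&e&\text{upper row}\\
a&b&c&d&e&\text{lower row}\\
f&f&g&g&s&\text{base.}
\end{array}
\]

\begin{lemma}\label{lem-domino}
On any finite board, either player can avoid ever owning both spaces of a domino.
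\end{lemma}

\begin{proof}
Call a tile \emph{pending} if it has exactly one empty space. The player ensures that at most one tile is pending whenever the opponent is to move. For P2 this holds at the start. P1 arranges it by opening in the one-space tile if there is one, and anywhere otherwise.

If the opponent plays in an empty domino, the player completes it. This is legal, since the other space is directly above the opponent's piece or in the bottom row. Otherwise the opponent has filled the only pending tile. Every unfilled tile is then an empty domino, and the player makes any legal move. In both cases at most one tile is left pending, and the player has not played twice in one domino.
\end{proof}

\begin{theorem}\label{thm-three}
Let $k\geq3$, $h=1$, and $w$ be finite. The game is a draw. P2 has the last word if $w$ is even, and P1 has it if $w$ is odd.
\end{theorem}

\begin{proof}
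Every line contains a domino, so Lemma~\ref{lem-domino} gives each player a safe strategy. When the player named in the statement uses it, the opponent never finds a pending tile. Each of the opponent's moves therefore begins a domino, and is answered.
\end{proof}

Together, Theorems~\ref{thm-reduction} and~\ref{thm-three} give the first two lines of Table~\ref{table-summary} for $k\geq3$.

\subsection{\mck with $k=2$}

When $k=2$, a player's pieces must be kept apart, and the gaps between them make room for the other player. In the row
\[
\texttt{X-O-X-{}-X-O}
\]
the \texttt{O} pieces leave two intervals to hold three \texttt{X} pieces. Two of the three must share an interval, and \texttt{O} can safely play between them.

\begin{lemma}\label{lem-count}
Let $k=2$, and consider a finite row in which nobody owns a line. Suppose a player has $m$ pieces, $e$ of them on end spaces, and the opponent has more than $m+1-e$ pieces. Then the player has a safe move in the row.
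\end{lemma}

\begin{proof}
The player's pieces cut the rest of the row into at most $m+1-e$ nonempty intervals. One interval therefore contains two opposing pieces, at spaces $a<b$. Since the opponent owns no line, $a+1$ is empty and $a+2\leq b$. Both neighbors of $a+1$ lie in the interval, so neither belongs to the player, and $a+1$ is safe.
\end{proof}

\begin{theorem}\label{thm-two}
Let $k=2$, $h=1$, and $w\geq2$ be finite. P2 has the last word. The game is a draw if $w\in\{2,4,6\}$, and a P2 win otherwise.
\end{theorem}

\begin{proof}
P2 begins by taking an empty end space, which by reflection we may call $w$. At each later turn P2 has $m$ pieces against $m+1$, with $e\geq1$. Lemma~\ref{lem-count} thus provides a safe reply, whichever safe moves were chosen before. So P2 has the last word, and wins unless the row fills with alternating pieces, P2 moving last.

If $w$ is odd, P2 cannot move last on a full row. If $w\geq8$ is even, P2 uses the second turn to take one of the spaces $1,3,5$. One of them is empty because P1 has only two pieces, and none is adjacent to $w$. P2 now owns an odd space and an even space, so the pieces cannot alternate. In both cases P2 wins.

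If $w\in\{2,4,6\}$, P1 draws by making $w/2$ safe moves, starting at space $1$. For $w=4$, P1 next takes $3$ or $4$. For $w=6$, P1 takes $3$ if it is empty, and then $5$ or $6$, since P2 cannot safely own both. If instead P2 has taken $3$, P1 takes $6$ and then $4$, which P2 cannot safely take.
\end{proof}

Together, Theorems~\ref{thm-reduction} and~\ref{thm-two} give the first two lines of Table~\ref{table-summary} for $k=2$.

\subsection{Narrow games and infinite games}

On a finite board with $w<k$, all lines are vertical. If $k\geq3$, every line contains a domino, so the game is a draw by Lemma~\ref{lem-domino}. If $k=2$, there is a single column, in which the pieces alternate, and the game is again a draw. This completes the proof for finite boards.

If $w=\infty$, either player can always play in an empty column whose neighbors are empty, so the game is a draw. Infinite height needs more care, because playing on top of the opponent is not always safe for P1.

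\begin{theorem}\label{thm-infinite}
Let $k\geq2$, $h=\infty$, and $w$ be finite. P2 wins if $k=2$ and $w\in\{2,4\}$. Otherwise the game is a draw.
\end{theorem}

\begin{proof}
P2 can avoid losing by always playing on top of P1, as in Theorem~\ref{thm-reduction} with the odd rows as lower rows. It remains to decide when P1 can avoid losing. For $w=1$ the pieces alternate, so assume $w\geq2$.

\emph{Case 1: $k\geq3$.} P1 opens in column $1$ and then always plays on top of P2. P1's pieces lie in odd rows in column $1$ and in even rows elsewhere. These parities exclude vertical lines, diagonal lines (which have two consecutive spaces outside column $1$), and horizontal lines meeting column $1$. Any other line of P1 would lie on top of an earlier line of P2.

\emph{Case 2: $k=2$ and $w\in\{2,4\}$.} For $w=2$, P2 takes the second bottom space. For $w=4$, we may assume by reflection that P1 opens in column $1$ or $2$. After column $1$, P2 plays column $4$, P1 must play column $3$ or $4$, and P2 plays column $2$. After column $2$, P2 plays column $1$, P1 must play column $4$, and P2 plays column $3$. In each case P2's moves are safe, and every playable space now touches a piece of P1. So P2 wins.

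\emph{Case 3: $k=2$, and $w=3$ or $w\geq5$.} P1 opens in column $1$. Whenever P2 moves safely above the bottom row, P1 plays on top. This is safe because the neighboring columns are empty: the two lowest pieces of the column played have different owners, and a neighboring bottom piece would touch both. These replies lie in row $3$ or higher, so they never touch the bottom row.

P1 must also answer P2's safe moves in the bottom row. If the first of them is not in column $w$, P1 takes the bottom of column $w$. Lemma~\ref{lem-count} then provides every later reply, since P1 has $m$ bottom pieces against $m$, with $e=2$.

If the first is in column $w$, then P2 can never safely enter column $w-1$, and P1 leaves it empty. The second space of column $w$ is then a \emph{spare} move, safe for P1 and unsafe for P2. For $w=3$, P1 plays the spare at once, and P2 has no safe bottom move left. For $w\geq5$, P1 takes the bottom of column $w-2$, and saves the spare to answer P2's second bottom move. After each further bottom move of P2, the players have equally many pieces in bottom spaces $1,\dots,w-2$. P1 owns both ends of this shorter row, so Lemma~\ref{lem-count} applied to it provides the reply.
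\end{proof}

All entries of Table~\ref{table-summary} are now established, which proves Theorem~\ref{thm-main}.

\section{Discussion and Conclusion}

The proof explains why the two columns of Table~\ref{table-summary} differ. On a finite board with $w\geq k$ and odd height $h\geq3$, the winner is the player with the last word on the bottom row. For $k\geq3$ both players can stay safe until that row is full, so the parity of $w$ decides. For $k=2$, owning one end guarantees P2 a reply at every turn, whatever the parity. P2 has no tally to maintain: after the first two turns in that row, any safe reply there will do.

Steele and Larremore also ask who wins when a board of odd height is wrapped into an annulus. We do not settle that problem here. The proof of Theorem~\ref{thm-reduction} makes no use of the side walls, which suggests a one-dimensional version of their question: which player, if either, has the last word on a circular row?

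\end{document}
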